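\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tF}{\tilde{\mathbb{F}}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\past}{\mathcal{P}}
\newcommand{\Res}{\mathscr{R}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof for Distributed Nash Equilibrium Learning\\ in Network Games with Unknown Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players of a stochastic network game who do not know the parameters of their objectives must estimate them while they search for an equilibrium. For locally coupled network games, Huang and Hu proposed a proximal-point iteration driven by least-squares estimates. They derived its almost sure convergence from the Robbins--Siegmund theorem and a large deviation theorem for M-estimators. We give a short, self-contained proof of this result and of the three theorems on which it rests. One elementary inequality for perturbed minimizers controls both the proximal step and the estimator. The estimation error is then bounded at every iteration by two martingales with bounded increments, and the convergence of the decisions follows on each sample path. Besides basic properties of conditional expectation, the only probabilistic tool is the Azuma--Hoeffding inequality.
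\end{abstract}

\section{Introduction}

A Nash equilibrium problem \citep{nash} asks for a profile of decisions from which no self-interested player wishes to move. In its stochastic version the objectives are expected values, and a solution is called a stochastic Nash equilibrium (SNE). In a locally coupled network game, each objective involves only the decisions of a player and its neighbors, so the problem lends itself to distributed computation. When the objectives are known, operator-splitting and proximal-point methods with local estimates of the other decisions are available \citep{pavel,bianchi}.

Several lines of work allow the objectives to contain unknown parameters. The authors of \citet{jiang} and \citet{lei} run a learning process alongside the equilibrium computation. The authors of \citet{meigs} let the players of a network aggregative game learn from the outcomes of their own repeated play. More recently, least squares with random exploration has been analyzed for linear-quadratic network games \citep{xin} and for price competition \citep{wu}.

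Our subject is the algorithm of \citet{hh}, which allows multi-dimensional parameters and does not require the seeking iteration to be a contraction. Their main result is that, for step sizes $k^{-\alpha}$ with $1/2<\alpha\le1$, the iterates converge almost surely (a.s.) to an SNE and the estimates converge a.s.\ to the true parameters. Their analysis of the seeking iteration uses a nonsmooth implicit function theorem and repeated applications of the theorem of \citet{rs}. For the estimator, they bound the empirical Gram matrix from below using laws of large numbers and Schur complements, invoke the large deviation theorem of \citet{sd}, and compare consecutive estimates through variational inequalities.

General results can replace parts of that proof, but they leave work to do and have substantial proofs of their own. The consistency theorem of \citet{laiwei} concerns the unconstrained estimator and still needs a lower bound on the empirical Gram matrix. The stochastic fixed-point theory of \citet[Thm.~2.5]{cp} is built on the Robbins--Siegmund theorem and assumes conditional second moments of the errors, where Huang and Hu assume first moments.

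In this paper, we prove the result without any of these tools. The proof rests on three observations.
\begin{enumerate}
\item[(i)] The least-squares loss is a quadratic form, made uniformly positive definite by the exploration, plus a perturbation with martingale coefficients. On the compact parameter set this perturbation is Lipschitz. The inequality that controls the proximal step therefore controls the estimator too, and the empirical Gram matrix never has to be shown invertible.
\item[(ii)] The local estimates are updated by convex combinations. Hence the iterates are bounded whatever the parameter estimates are.
\item[(iii)] The weighted iteration errors are summable on almost every sample path, so a deterministic argument finishes the proof.
\end{enumerate}
The individual tools are classical; our contribution is the shorter route. The perturbation inequality is a special case of \citet[Prop.~4.32]{bs}, and bounds of this kind are standard for estimators in stochastic programming \citep{shapiro}. The deterministic step is the quasi-Fej\'er argument of \citet{combettes} and \citet[Prop.~5.34]{bc}, on which Huang and Hu also draw. The restricted monotonicity argument, and the remark that the extended pseudo-gradient inherits the Lipschitz constant of the pseudo-gradient, follow ideas found in \citet{pavel} and \citet{bianchi}. We reprove what we use of these. The model and algorithm in Sections~\ref{sec:game} and~\ref{sec:learn} are those of \citet{hh}. Section~\ref{sec:conv} assembles the result, and the supporting proofs are in the Appendix.

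\medskip
\textit{Basic Notations:} We write $[v_1;v_2]$ and $[v_i]_{i\in S}$ for vertical stacks, and $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm. For $\Phi\succ0$, we set $\langle y,y'\rangle_\Phi:=\langle\Phi y,y'\rangle$, with norm $\norm{\cdot}_\Phi$. The indicator function and the normal cone of a convex set $S$ are $\iota_S$ and $N_S$. A map $\Res$ is \emph{quasinonexpansive} if it has a fixed point and $\norm{\Res x-x^*}\le\norm{x-x^*}$ for every $x$ and every fixed point $x^*$. The letter $C$ denotes deterministic constants that do not depend on the iteration index.

\section{Preliminaries of the Network Game}\label{sec:game}

\subsection{Formulation of the Game}

The players $\N=\{1,\dots,N\}$, $N\ge2$, are the nodes of a connected graph without self-loops. Player $i$ has in-neighbors $\N_i^+$ and out-neighbors $\N_i^-$. It chooses $x_i\in\X_i\subseteq\mathbb{R}^{n_i}$ and is affected by $x_i^+:=[x_j]_{j\in\N_i^+}$. Given a parameter $w_i\in\W_i$ and a scalar noise $\xi_i$, its objective is
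\[
\J_i(x_i;x_i^+,w_i):=\E\big[J_i\big(x_i;\langle[1;x_i^+],w_i\rangle+\xi_i\big)\big].
\]
The true parameters are $w^*=[w_i^*]_{i\in\N}$, with $w_i^*\in\W_i$. A point $x^*\in\X:=\prod_i\X_i$ is an SNE if each $x_i^*$ minimizes $\J_i(\cdot;x_i^{*+},w_i^*)$ over $\X_i$.

\begin{assumption}[Sets and Solutions]\label{a:sets}
The sets $\X_i$ and $\W_i$ are compact and convex, each $\X_i$ has nonempty interior, and an SNE exists.
\end{assumption}

\begin{assumption}[Objectives]\label{a:obj}
There is a constant $K$ such that the following hold for all $i$ and $x_i^+$.

(i) The function $\J_i(\cdot;x_i^+,w_i^*)$ is convex, lower semicontinuous and proper on $\X_i$, and it satisfies $\partial(\J_i+\iota_{\X_i})=\partial\J_i+N_{\X_i}$.

(ii) We have $\J_i=f_i(x_i;x_i^+)+g_i(x_i;x_i^+,w_i)$, where $g_i$ is differentiable in $x_i$. For $x_i\in\X_i$, the gradient $\nabla_{x_i}g_i$ is Lipschitz in $w_i\in\W_i$ with constant $K(1+\norm{x_i^+})$.
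\end{assumption}

The sum rule in (i) is the constraint qualification built into \citet[Eq.~(3)]{hh}. It is automatic for real-valued objectives.

\subsection{Proximal-Point Step with Precise Parameters}

Player $i$ stores its decision $y_i^i$ and estimates $y_i^+:=[y_i^j]_{j\in\N_i^+}$ of its in-neighbors' decisions. Let $y$ be the stack of all these blocks, let $\Pi y:=[y_i^i]_{i\in\N}$, and let $\tilde\X:=\{y:\Pi y\in\X\}$. The pseudo-gradient and its extension are
\[
\F(x):=[\partial_{x_i}\J_i(x_i;x_i^+,w_i^*)]_{i\in\N},\qquad
\tF(y):=[\partial_{y_i^i}\J_i(y_i^i;y_i^+,w_i^*)]_{i\in\N}.
\]
Joining each decision to its estimates gives a disjoint union of stars. Their block Laplacian $\tilde L$ satisfies
\[
(\tilde Ly)_i^j=y_i^j-y_j^j\ \ (j\in\N_i^+),\qquad
(\tilde Ly)_i^i=\sum_{j\in\N_i^-}(y_i^i-y_j^i),\qquad
\langle\tilde Ly,y\rangle=\sum_{i\in\N}\sum_{j\in\N_i^+}\norm{y_i^j-y_j^j}^2 .
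\]
Let $\sigma_1$ be the least positive eigenvalue of $\tilde L$. Let $\overline N$ and $\underline N$ be the largest and smallest values of $|\N_i^-|$.

Fix $\rho>0$ and a diagonal matrix $\boldsymbol\tau$ with entries $\tau_{i0}>0$ on the block $y_i^i$ and $\tau_{ij}>0$ on the block $y_i^j$. For $w\in\prod_i\W_i$, the proximal-point step $u=\Res_wy$ is
\begin{equation}\label{eq:step}
\begin{aligned}
u_i^j&:=(1-\rho\tau_{ij})\,y_i^j+\rho\tau_{ij}\,y_j^j\quad(j\in\N_i^+),\qquad
u_i^i\in\argmin_{z\in\X_i}\hat\J_i(z;y,w_i),\\
\hat\J_i(z;y,w_i)&:=\J_i(z;u_i^+,w_i)+\rho\langle(\tilde Ly)_i^i,z\rangle+\tfrac{1}{2\tau_{i0}}\norm{z-y_i^i}^2 .
\end{aligned}
\end{equation}
A minimizer exists by lower semicontinuity and compactness. For $w=w^*$ it is unique by strong convexity, and we write $\Res_*:=\Res_{w^*}$. For other $w$, Huang and Hu ensure uniqueness by assuming strict convexity; here any minimizer will do.

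\begin{assumption}[Regularity]\label{a:reg}
The matrix $\Phi:=\boldsymbol\tau^{-1}-\rho\tilde L$ is positive definite, and (i) or (ii) holds.

(i) $\Pi^T\tF+\rho\tilde L$ is maximally monotone.

(ii) On the whole space, $\F$ is $\eta$-strongly monotone and $\theta_1$-Lipschitz, and $\tF$ is $\theta_2$-Lipschitz, where $\eta,\theta_1,\theta_2>0$ and
\[
\rho\ge\frac1{\sigma_1}\Big(\frac{\overline N+1}{\underline N+1}\cdot\frac{(\theta_1+\theta_2)^2}{4\eta}+\theta_2\Big).
\]
\end{assumption}

The next statement collects the properties of $\Res_*$ from \citet[Thms.~2 and~3]{hh}. We prove it in Appendix~\ref{app:exact}.

\begin{theorem}\label{t:exact}
Suppose Assumptions~\ref{a:sets} to~\ref{a:reg} hold. Then $y$ is a fixed point of $\Res_*$ if and only if $\tilde Ly=0$ and $\Pi y$ is an SNE. Moreover, $\Res_*$ is continuous and is quasinonexpansive in $\norm{\cdot}_\Phi$.
\end{theorem}

\subsection{Equilibrium Seeking with Estimated Parameters}

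The players start from possibly random $y^{(0)}\in\tilde\X$ and $\hat w^{(0)}\in\prod_i\W_i$. Given deterministic step sizes $\gamma^{(k)}\in[0,1]$ and the current estimates $\hat w^{(k)}$, they compute
\begin{equation}\label{eq:seek}
y^{(k+1)}:=(1-\gamma^{(k)})\,y^{(k)}+\gamma^{(k)}\Res_{\hat w^{(k)}}y^{(k)} .
\end{equation}
By convexity, $y^{(k)}\in\tilde\X$ for all $k$.

\section{Parameter Estimation Model}\label{sec:learn}

Let $\X_i$ contain the ball with center $p_i$ and radius $r_i$. After the update \eqref{eq:seek}, player $i$ draws an exploration vector with $\norm{\delta_i^{(k)}}\le\bar\delta_i<r_i$ and plays the feasible point $m_i^{(k)}+\delta_i^{(k)}$, where
\[
m_i^{(k)}:=(1-\bar\delta_i/r_i)\,y_i^{i(k+1)}+(\bar\delta_i/r_i)\,p_i\in\X_i .
\]
It then observes its in-neighbors' plays and its realized cost. The function $J_i$ is assumed invertible in its second argument, so the player knows
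\[
\ell_i^{(k)}:=[1;\,m_i^{+(k)}+\delta_i^{+(k)}]\qquad\text{and}\qquad
s_i^{(k)}:=\langle\ell_i^{(k)},w_i^*\rangle+\xi_i^{(k)} .
\]
As before, the superscript $+$ denotes the stack over $\N_i^+$. The ordinary least-squares estimator (OLSE) after $k\ge1$ rounds is
\begin{equation}\label{eq:ols}
\hat w_i^{(k)}\in\argmin_{w_i\in\W_i}\ \sum_{t=0}^{k-1}\big(s_i^{(t)}-\langle\ell_i^{(t)},w_i\rangle\big)^2 .
\end{equation}
Let $\past_k$ be the $\sigma$-field generated by the initialization and all draws of the rounds $t<k$. Minimizers are chosen measurably, so $\hat w^{(k)}$, $y^{(k+1)}$ and $m_i^{(k)}$ are $\past_k$-measurable.

\begin{assumption}[Noise and Exploration]\label{a:noise}
The noises $\xi_i^{(k)}$ are uniformly bounded, and there is $\nu>0$ such that, for all $i$ and $k$,
\[
\E[\delta_i^{+(k)}\mid\past_k]=0,\qquad
\E[\delta_i^{+(k)}(\delta_i^{+(k)})^T\mid\past_k]\succeq\nu I,\qquad
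\E[\xi_i^{(k)}\mid\past_k,\delta_i^{+(k)}]=0 .
\]
\end{assumption}

This covers \citet[Assumptions~6(i) and~7]{hh}, where the noises are bounded, centered and independent, and the explorations are bounded, centered and i.i.d.\ with positive definite covariance. As in their proof, it is understood that the initialization, the noise process and the exploration sequences of the different players are mutually independent. Some such convention is necessary: if $\xi_i^{(k)}$ were a coordinate of $\delta_i^{+(k)}$, the OLSE would in general be inconsistent.

\section{Convergence Analysis of the Learning Dynamics}\label{sec:conv}

Alternating \eqref{eq:seek} and \eqref{eq:ols} is Algorithm~3 of \citet{hh}. We begin with a general inexact fixed-point iteration. Part (ii) of the next theorem is their Theorem~4, without its hypothesis that the iterates are bounded. The proof is in Appendix~\ref{app:iter}.

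\begin{theorem}\label{t:km}
Let $\Res$ be a continuous quasinonexpansive map on a finite-dimensional Hilbert space. Suppose $\gamma^{(k)}\in[0,1]$, $\sum_k\gamma^{(k)}(1-\gamma^{(k)})=\infty$, and
\[
x^{(k+1)}=(1-\gamma^{(k)})\,x^{(k)}+\gamma^{(k)}\big(\Res x^{(k)}+\epsilon^{(k)}\big).
\]

(i) If $\sum_k\gamma^{(k)}\norm{\epsilon^{(k)}}<\infty$, then $x^{(k)}$ converges to a fixed point of $\Res$.

(ii) If the sequences are random and $\sum_k\gamma^{(k)}\E[\norm{\epsilon^{(k)}}\mid\mathcal F_k]<\infty$ a.s.\ for some filtration $(\mathcal F_k)$, then $x^{(k)}$ converges a.s.\ to a fixed point of $\Res$.
\end{theorem}

The iteration \eqref{eq:seek} has this form with $\Res=\Res_*$ and $\epsilon^{(k)}:=\Res_{\hat w^{(k)}}y^{(k)}-\Res_*y^{(k)}$. Put $\Delta^{(k)}:=\hat w^{(k)}-w^*$. The following deterministic bounds are also proved in Appendix~\ref{app:iter}. They give Theorem~5 of \citet{hh} upon conditioning, since $y^{(0)}$ is measurable for each $\sigma$-field used there.

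\begin{theorem}\label{t:err}
Suppose Assumptions~\ref{a:sets} to~\ref{a:reg} hold. For any estimates $\hat w^{(k)}\in\prod_i\W_i$, the iteration \eqref{eq:seek} satisfies
\[
\norm{y^{(k)}}\le C(1+\norm{y^{(0)}}),\qquad
\norm{\epsilon^{(k)}}_\Phi\le C(1+\norm{y^{(0)}})\,\norm{\Delta^{(k)}} .
\]
\end{theorem}

It remains to bound the estimation error, which we do in Appendix~\ref{app:ols}. The second assertion below contains Theorem~6 of \citet{hh}.

\begin{theorem}\label{t:ols}
Suppose Assumptions~\ref{a:sets} and~\ref{a:noise} hold. For each $q\ge1$ there is $C_q$ such that $\E\norm{\Delta^{(k)}}^q\le C_qk^{-q/2}$ for all $k\ge1$. Consequently, for every $\beta>0$ and every sequence of sub-$\sigma$-fields $\mathcal F_k$,
\[
k^{1/2-\beta}\,\E[\norm{\Delta^{(k)}}\mid\mathcal F_k]\to0\quad\text{a.s.}
\]
\end{theorem}

The main result now follows.

\begin{theorem}\label{t:main}
Suppose Assumptions~\ref{a:sets} to~\ref{a:noise} hold, and
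\[
\sum_k\gamma^{(k)}(1-\gamma^{(k)})=\infty,\qquad\sum_{k\ge1}\gamma^{(k)}k^{-1/2}<\infty .
\]
In particular, one may take $\gamma^{(k)}=k^{-\alpha}$ for $k\ge1$, with $1/2<\alpha\le1$. Then, almost surely, $\hat w^{(k)}\to w^*$ and there is an SNE $x^*$ such that $y_i^{j(k)}\to x_j^*$ for all $i\in\N$ and $j\in\{i\}\cup\N_i^+$.
\end{theorem}

\begin{proof}
Theorem~\ref{t:ols}, with $\beta=1/2$ and each $\mathcal F_k$ the full $\sigma$-field, gives $\hat w^{(k)}\to w^*$ a.s. With $q=1$, it shows that $\sum_k\gamma^{(k)}\norm{\Delta^{(k)}}$ has finite expectation. By Theorem~\ref{t:err}, $\sum_k\gamma^{(k)}\norm{\epsilon^{(k)}}_\Phi<\infty$ on almost every sample path. On each such path, Theorems~\ref{t:exact} and~\ref{t:km}(i) show that $y^{(k)}$ converges to some $y^*$ for which $\tilde Ly^*=0$ and $x^*:=\Pi y^*$ is an SNE.
\end{proof}

This route also avoids two delicate points of the original argument. First, the regressors depend on earlier noise through the estimates, so conditioning on the explorations does not produce a fixed design. Our martingale bound allows this dependence. Second, a supermartingale inequality for squared distances involves conditional second moments of the errors, which the hypothesis of Theorem~\ref{t:km}(ii) does not control. We square only after fixing a sample path.

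\section{Conclusion and Open Directions}

The convergence of the learning dynamics of Huang and Hu follows from one inequality for perturbed minimizers, a moment bound for martingales and a deterministic fixed-point argument. The proof also gives finite-sample moment bounds for the estimator and admits a wider class of step sizes. Like the original result, it concerns the iterates $y^{(k)}$; the decisions actually played remain perturbed by the exploration. A natural next step is to let the exploration vanish and to study how the denominator in \eqref{eq:key} then constrains the step sizes.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Perturbed Minimizers and the Step with Precise Parameters}\label{app:exact}

The following standard inequality is used once in each of the three appendices.

\begin{lemma}\label{l:pert}
Let $Z$ be a subset of a Euclidean space, $z_0\in Z$, $c>0$ and $\kappa\ge0$. Suppose $\phi:Z\to\mathbb{R}\cup\{+\infty\}$ is finite at $z_0$, $h:Z\to\mathbb{R}$, and, for all $z\in Z$,
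\[
\phi(z)-\phi(z_0)\ge c\norm{z-z_0}^2,\qquad|h(z)-h(z_0)|\le\kappa\norm{z-z_0}.
\]
Then every minimizer $z$ of $\phi+h$ over $Z$ satisfies $\norm{z-z_0}\le\kappa/c$.
\end{lemma}

\begin{proof}
We have $c\norm{z-z_0}^2\le\phi(z)-\phi(z_0)\le h(z_0)-h(z)\le\kappa\norm{z-z_0}$.
\end{proof}

The function $\phi=\hat\J_i(\cdot;y,w_i^*)$ is $\tau_{i0}^{-1}$-strongly convex. It therefore satisfies the growth condition at its minimizer over $\X_i$, with $c=1/(2\tau_{i0})$. Thus
\begin{equation}\label{eq:move}
\text{adding a $\kappa$-Lipschitz function to $\hat\J_i(\cdot;y,w_i^*)$ moves its minimizer over $\X_i$ by at most $2\tau_{i0}\kappa$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
Let $\T:=\Pi^T\tF+N_{\tilde\X}+\rho\tilde L$. For $w=w^*$, the optimality conditions turn \eqref{eq:step} into $\boldsymbol\tau^{-1}(y-u)-\rho\tilde Ly\in\Pi^T\tF(u)+N_{\tilde\X}(u)$. That is,
\begin{equation}\label{eq:incl}
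u=\Res_*y\iff\Phi(y-u)\in\T u .
\end{equation}
So $y$ is fixed exactly when $0\in\T y$. The estimate rows of this inclusion say that $y_i^j=y_j^j$, which is equivalent to $\tilde Ly=0$. The decision rows then say that $\Pi y$ is an SNE. In particular, a fixed point exists.

Under Assumption~\ref{a:reg}(i), $\T$ is monotone. For $u=\Res_*y$ and $u'=\Res_*y'$, \eqref{eq:incl} gives $\norm{u-u'}_\Phi^2\le\langle y-y',u-u'\rangle_\Phi$. Hence $\Res_*$ is nonexpansive, which proves both remaining claims.

Now suppose Assumption~\ref{a:reg}(ii) holds. Since $\tF$ is Lipschitz and $u_i^+$ is linear in $y$, the gradient of $\hat\J_i(\cdot;y',w_i^*)-\hat\J_i(\cdot;y,w_i^*)$ has norm at most $C\norm{y-y'}$. By \eqref{eq:move}, $\Res_*$ is continuous.

Let $u=\Res_*y$, let $y^*$ be a fixed point, and put
\[
x:=\Pi u,\quad x^*:=\Pi y^*,\quad a:=\norm{x-x^*},\quad b:=\langle\tilde Lu,u\rangle^{1/2},\quad\theta:=\min\{\theta_1,\theta_2\}.
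\]
We claim that $\norm{\tF(u)-\F(x)}\le\theta b$. Replacing every estimate $u_i^j$ by $x_j$ moves $u$ by the distance $b$ and turns $\tF(u)$ into $\F(x)$, which gives the bound $\theta_2b$. Also, the $i$th block of $\tF(u)$ is the $i$th block of $\F$ at the point obtained from $x$ by substituting $u_i^+$ for $x_i^+$. It thus differs from the $i$th block of $\F(x)$ by at most $\theta_1\norm{u_i^+-x_i^+}$, and summing squares gives the bound $\theta_1b$.

Next, the Laplacian of a star has the eigenvalue $2$ if the star has one leaf, and the eigenvalue $1$ if it has more. So $\sigma_1\le2$, and $4\eta\rho\ge(\theta_1+\theta_2)^2/2\ge\theta^2$. Using \eqref{eq:incl}, $0\in\T y^*$, $\tilde Ly^*=0$ and the monotonicity of $N_{\tilde\X}$, we obtain
\[
\langle y-u,u-y^*\rangle_\Phi\ \ge\ \langle\tF(u)-\F(x^*),x-x^*\rangle+\rho b^2\ \ge\ \eta a^2-\theta ab+\rho b^2\ \ge\ 0 .
\]
Therefore $\norm{u-y^*}_\Phi^2\le\langle y-y^*,u-y^*\rangle_\Phi$, and so $\norm{u-y^*}_\Phi\le\norm{y-y^*}_\Phi$.
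\end{proof}

\subsection{Pathwise Analysis of the Inexact Iteration}\label{app:iter}

\begin{proof}[Proof of Theorem~\ref{t:km}]
(i) For any fixed point $x^*$, put
\[
d_k:=\norm{x^{(k)}-x^*},\quad e_k:=\norm{\Res x^{(k)}-x^{(k)}},\quad a_k:=\gamma^{(k)}\norm{\epsilon^{(k)}},\quad\lambda_k:=\gamma^{(k)}(1-\gamma^{(k)}).
\]
The squared distance from the error-free update $(1-\gamma^{(k)})x^{(k)}+\gamma^{(k)}\Res x^{(k)}$ to $x^*$ equals
\[
(1-\gamma^{(k)})d_k^2+\gamma^{(k)}\norm{\Res x^{(k)}-x^*}^2-\lambda_ke_k^2\ \le\ d_k^2-\lambda_ke_k^2 .
\]
Hence $d_{k+1}\le(d_k^2-\lambda_ke_k^2)^{1/2}+a_k$, which gives
\begin{equation}\label{eq:fejer}
\sup_{t\ge k}d_t\le d_k+\sum_{t\ge k}a_t,\qquad\lambda_ke_k^2\le d_k^2-d_{k+1}^2+a_k(2d_k+a_k).
\end{equation}
By the first inequality, the iterates are bounded. Summing the second then gives $\sum_k\lambda_ke_k^2<\infty$, so $\liminf_ke_k=0$. Choose a convergent subsequence of the iterates along which $e_k\to0$. Its limit is a fixed point, by continuity. Take this limit as $x^*$, and let $k\to\infty$ along the subsequence in the first inequality of \eqref{eq:fejer}. This yields $d_t\to0$.

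(ii) We use the truncation familiar from the conditional Borel--Cantelli lemma. Let $b_k:=\E[a_k\mid\mathcal F_k]$. For a positive integer $n$, the event $B_k:=\{b_0+\dots+b_k\le n\}$ lies in $\mathcal F_k$, so
\[
\E\sum_ka_k\mathbf 1_{B_k}=\E\sum_kb_k\mathbf 1_{B_k}\le n .
\]
Thus $\sum_ka_k<\infty$ a.s.\ on $\{\sum_kb_k\le n\}$. The union of these events over $n$ has probability one, so (i) applies to almost every path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:err}]
The number $\tau_{ij}^{-1}-\rho$ is a diagonal entry of $\Phi\succ0$, so $0<\rho\tau_{ij}<1$. Hence $u_i^j$ in \eqref{eq:step} is a convex combination of two blocks of $y$, while $u_i^i\in\X_i$. By induction, every block of $y^{(k)}$ and of $u:=\Res_{\hat w^{(k)}}y^{(k)}$ has norm at most $\max\{\norm{y^{(0)}},\max_{x\in\X}\norm{x}\}$. This proves the first bound.

The estimate blocks in \eqref{eq:step} do not depend on $w$, so they vanish in $\epsilon^{(k)}$. For the decision block of player $i$, changing $w_i^*$ to $\hat w_i^{(k)}$ adds $g_i(\cdot;u_i^+,\hat w_i^{(k)})-g_i(\cdot;u_i^+,w_i^*)$ to the objective. By Assumption~\ref{a:obj}(ii) and the mean value theorem, this function is Lipschitz on $\X_i$ with constant $K(1+\norm{u_i^+})\norm{\Delta^{(k)}}$. The second bound follows from \eqref{eq:move}.
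\end{proof}

\subsection{Error Bound for the OLSE}\label{app:ols}

We use the Azuma--Hoeffding inequality \citep{hoeffding,azuma}: if $(Z_k)$ is a real martingale with $Z_0=0$ and $|Z_{k+1}-Z_k|\le B$, then $\mathbb P(|Z_k|\ge s\sqrt k)\le2e^{-s^2/(2B^2)}$ for all $s>0$ and $k\ge1$. Integrating against $qs^{q-1}\,ds$ gives
\begin{equation}\label{eq:azuma}
\E|Z_k|^q\le C_{q,B}\,k^{q/2}\qquad(q\ge1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:ols}]
It suffices to treat one player $i$, whose index we drop. Recall that $m^{+(t)}$ is $\past_t$-measurable. For a unit vector $v=[v_0;v_1]$ with $v_0\in\mathbb{R}$, Assumption~\ref{a:noise} gives
\[
\E[\langle\ell^{(t)},v\rangle^2\mid\past_t]\ \ge\ \big(v_0+\langle m^{+(t)},v_1\rangle\big)^2+\nu\norm{v_1}^2 .
\]
The right-hand side is a continuous, strictly positive function of $(v,m^{+(t)})$ on the compact set $\{\norm v=1\}\times\prod_{j\in\N_i^+}\X_j$. It is therefore at least a deterministic constant $c>0$. Define
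\[
A_k:=\sum_{t<k}\E[\ell^{(t)}(\ell^{(t)})^T\mid\past_t]\succeq ckI,\qquad
M_k:=\sum_{t<k}\ell^{(t)}(\ell^{(t)})^T-A_k,\qquad
S_k:=\sum_{t<k}\xi^{(t)}\ell^{(t)} .
\]
Writing now $v=w-w^*$, the loss in \eqref{eq:ols} is
\[
\sum_{t<k}\big(\xi^{(t)}-\langle\ell^{(t)},v\rangle\big)^2
=\underbrace{v^TA_kv}_{\phi(w)}+\underbrace{v^TM_kv-2\langle S_k,v\rangle+\textstyle\sum_{t<k}(\xi^{(t)})^2}_{h(w)} .
\]
Let $D$ be the diameter of $\W$. Then $|h(w)-h(w^*)|\le(D\norm{M_k}+2\norm{S_k})\norm{w-w^*}$ on $\W$. Lemma~\ref{l:pert} with $z_0=w^*$ gives, for every $k\ge1$,
\begin{equation}\label{eq:key}
\norm{\hat w^{(k)}-w^*}\ \le\ \frac{D\norm{M_k}+2\norm{S_k}}{ck}\quad\text{a.s.}
\end{equation}

The entries of $M_k$ are $(\past_k)$-martingales by construction. So are those of $S_k$, because $\ell^{(t)}$ is determined by $\past_t$ and $\delta^{+(t)}$, given which $\xi^{(t)}$ has mean zero. All these martingales start at zero, and their increments are uniformly bounded because $\ell^{(t)}$ and $\xi^{(t)}$ are. Applying \eqref{eq:azuma} to each entry in \eqref{eq:key} yields $\E\norm{\Delta^{(k)}}^q\le C_qk^{-q/2}$.

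Finally, choose $q\ge1$ with $\beta q>1$. By the conditional Jensen inequality,
\[
\E\sum_{k\ge1}\Big(k^{1/2-\beta}\,\E[\norm{\Delta^{(k)}}\mid\mathcal F_k]\Big)^q\le C_q\sum_{k\ge1}k^{-\beta q}<\infty .
\]
The series inside the expectation is thus finite a.s., and its terms tend to zero.
\end{proof}

\end{document}
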